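# Self-Calibration of Error-Correcting Output Codes: Noise and Bayes Error from Unlabeled Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Error-Correcting Output Coding (ECOC) combines binary classifiers according to a code word table. The known bounds on its excess error rate involve the noise of the classifiers and the true posterior, and neither is observed. We determine when both can be recovered from unlabeled outputs, for noise that is additive in the log-odds and independent of the posterior.

Suppose first that the noise is Gaussian with an arbitrary unknown covariance, that each classifier has an unknown slope and bias, and that the law of the posterior dominates a multiple of Lebesgue measure on some ball. For a fixed table and a compact parameter set, all these parameters can be estimated from $m$ outputs at the rate $m^{-1/2}$ if and only if every column is an affine combination of the others. If this fails, a bias is not identifiable and a variance cannot be estimated faster than $1/\ln m$. If it holds, and noiseless outputs determine the posterior, the Bayes error rate and the excess error rate have minimax rate $(\ln m)^{-1/2}$. One-vs-rest meets both conditions, while the Hadamard code fails the first.

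We then take calibrated classifiers with an unknown symmetric noise law that has an exponential moment and arbitrary dependence. The laws of the posterior and of the noise are identifiable exactly when the table has a Sidon property. For $M\ge9$ categories, the union of the 2-vs-rest and 3-vs-rest codes has this property, and so does a random table with $O(M)$ columns, with high probability.

## 1 Introduction

ECOC reduces a problem with $M\ge3$ categories to $N$ binary problems, one for each column of a code word table (Dietterich and Bakiri, 1995). Kumoi et al. (2026) analyzed it when the log-odds of the binary classifiers carry Gaussian noise. They bounded the excess error rate over the Bayes classifier from both sides, obtained a reliability function, and showed that an *effective distance* replaces the Hamming distance when the noise is correlated.

These quantities depend on the noise covariance and on the true posterior. Kumoi et al. report that no stable method is known for estimating the noise level from the outputs alone, which prevents them from evaluating their exponent on real data. They measure the covariance with the help of a teacher model whose posterior is known, and leave the estimation of the effective distance as an open problem.

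The difficulty is that correlated noise resembles a change of posterior. Replace the log-odds by probabilities, so that the noiseless outputs lie in an affine space. Noise parallel to that space then violates no constraint, and redundancy says nothing about it.

We show that the logit map removes this ambiguity. It bends the affine space, and a single parity check can then reveal the entire covariance matrix. Our contributions are as follows; (i)–(iv) concern a fixed table and Gaussian noise independent of the posterior.

(i) We turn each real parity check of the table into a bounded *syndrome* whose mean is zero at every posterior (Section 3).

(ii) If every column occurs in a parity check, the syndromes identify the covariance, slopes and biases whenever the posterior law has an absolutely continuous part. They give an estimator with the parametric rate, uniformly over compact parameter sets and over posterior laws bounded below on a ball (Section 4). With known slopes and biases, the covariance is identified for every posterior law without ties.

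(iii) The condition on the columns is necessary for these conclusions (Section 5).

(iv) If the table also determines the posterior from noiseless outputs, we find the minimax rate for estimating the Bayes and excess error rates without labels (Section 6).

(v) For calibrated classifiers with arbitrary symmetric noise having an exponential moment, we characterize the tables that identify the posterior law. For $M\ge9$ we exhibit such tables of the optimal length order $M$ (Section 8).

**Related work.** Evaluation of classifiers without labels usually assumes conditional independence of classifiers, groups or views (Dawid and Skene, 1979; Jaffe et al., 2016; Steinhardt and Liang, 2016). Platanios et al. (2017) use violations of logical constraints as evidence of errors. Lechner and Pacher (2013) estimate a channel parameter from the syndrome of a linear code. Ishida et al. (2023) estimate the Bayes error when soft labels are supplied.

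The closest results concern deconvolution with unknown noise. Gassiat, Le Corff and Lehéricy (2022) prove identifiability up to translation for suitably dependent signals with tails lighter than Gaussian, when the noise consists of two independent blocks. We need neither independent blocks nor a tail condition on the signal, and use the geometry of the code instead. In one dimension an unknown noise level is typically estimable only at logarithmic rates (Matias, 2002; Butucea and Matias, 2005). Nonlinearity is known to give identifiability in other models with independent errors (Hoyer et al., 2008; Schennach and Hu, 2013).

Our syndromes are corrected estimating functions in the sense of Stefanski (1989) and Nakamura (1990). Polynomial corrections of this type are used by Kukush et al. (2004) and González-Sanz et al. (2025), with the covariance known at least up to a scalar. Section 8 starts from the observation of Delaigle and Hall (2016) that symmetric noise preserves the phase of a characteristic function.

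## 2 Problem Setting

### 2.1 Code word tables and parity checks

A code word table is a matrix $W\in\{0,1\}^{M\times N}$ with distinct rows $w_1,\dots,w_M$. No column is constant, and no two columns are equal or complementary. The $n$vR code consists of all partitions of the categories into $n$ versus $M-n$.

**Definition 1.** A *parity check* is a vector $h\in\mathbb R^N$ such that $Wh=h_0\mathbf 1$ for some $h_0\in\mathbb R$. The table is *checked* if for each column $j$ there is a parity check with $h_j\ne0$. It is *spanning* if $[\mathbf 1,W]$ has rank $M$.

Thus $W$ is checked when each column is an affine combination of the others.

Let $\Theta$ be the open probability simplex in $\mathbb R^M$, and let $s(x)=1/(1+e^{-x})$, applied coordinatewise to vectors. For a posterior $\theta\in\Theta$, the noiseless outputs and their log-odds are
$$p(\theta)=W^\top\theta,\qquad \ell(\theta)=s^{-1}(p(\theta)).$$
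The table is spanning exactly when $p(\theta)$ determines $\theta$.

### 2.2 Noise model and the estimation problem

**Assumption 1.** The posterior $\theta$ of a random input has an unknown law $\pi$ on $\Theta$, and the true category is drawn from $\theta$. The classifiers output the log-odds
$$Y=T\ell(\theta)+b+\varepsilon,\qquad T=\operatorname{diag}(\tau),\quad \varepsilon\sim\mathcal N(0,\Sigma),\tag{1}$$
where $\varepsilon$ is independent of $\theta$ and of the category. The parameter $\gamma=(\tau,b,\Sigma)$, with $\tau_j>0$ and $\Sigma\succ0$, is unknown.

The *calibrated* case $T=I$, $b=0$ is the correlated noise model of Kumoi et al. (2026). Their effective distance is
$$d_{\rm eff}(i,k)=\frac{d_H(w_i,w_k)^2}{(w_i-w_k)^\top\Sigma(w_i-w_k)},$$
where $d_H$ is the Hamming distance.

The Bayes error rate is $P_{\rm MAP}=\mathbb E[1-\max_i\theta_i]$. A decoder is a fixed measurable map $\hat\imath:\mathbb R^N\to\{1,\dots,M\}$. Its error rate is $P_{\rm ECOC}=\mathbb E[1-\theta_{\hat\imath(Y)}]$, and its excess error rate is $\Delta=P_{\rm ECOC}-P_{\rm MAP}$.

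We observe only independent copies $Y_1,\dots,Y_m$ of $Y$. For statements about rates, we fix:

- a compact parameter set $\Gamma$ with nonempty interior;
- a measure $\pi_*$ of mass less than one, equal to a positive multiple of Lebesgue measure on a closed ball $K\subset\Theta$.

Let $\mathcal P=\{\pi:\pi\ge\pi_*\}$. The remaining mass of $\pi$ is arbitrary, so $Y$ need not have any moments. The minimax risk of a quantity $\Psi=\Psi(\gamma,\pi)$ is
$$\mathcal R_m(\Psi)=\inf_{\hat\Psi}\ \sup_{\gamma\in\Gamma,\ \pi\in\mathcal P}\mathbb E\|\hat\Psi-\Psi\|.$$
Positive constants $c,C$ may depend on $W$, $\Gamma$ and $\pi_*$. Rate statements are for large $m$.

## 3 The Code Manifold and Its Syndromes

### 3.1 Geometry

Define the *code manifold*
$$\mathcal X=\{y\in\mathbb R^N:\ h\cdot s(y)=h_0\text{ for every parity check }h\}.$$
The set $s(\mathcal X)$ is the intersection of $(0,1)^N$ with the affine hull of the code words. Hence $\mathcal X$ is a closed, connected, real-analytic submanifold containing $\ell(\Theta)$.

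Absolute continuity on $\mathcal X$ refers to its volume measure. The map $\ell$ preserves absolute continuity, because $p$ is an affine surjection between the two affine hulls. We often use that an analytic function on $\mathcal X$ vanishes identically if it vanishes on a set of positive volume.

For a parity check $h$, clearing denominators gives an exponential polynomial
$$P_h(y)=\bigl(h\cdot s(y)-h_0\bigr)\prod_{j:h_j\ne0}(1+e^{y_j})=\sum_{k\in\{0,1\}^N}a_ke^{k\cdot y}.\tag{2}$$
Call $y$ *tie-free* if $|y_j|\ne|y_k|$ for all $j\neq k$. Since no two columns are equal or complementary, the tie-free points form an open subset of $\mathcal X$ of full volume.

**Lemma 1 (No lines).** Let $W$ be checked and $v\ne0$. If $y\in\mathcal X$ is tie-free, then $y+tv\in\mathcal X$ for only finitely many real $t$. Moreover, $\{y\in\mathcal X:y+v\in\mathcal X\}$ has volume zero.

*Proof.* Choose a check $h$ with $h_jv_j\ne0$ for some $j$. A sum of real exponentials has finitely many real zeros unless it vanishes identically. If the first claim fails, $\sum_kh_ks(y_k+tv_k)$ is therefore constant as a meromorphic function of $t$.

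Let $j$ maximize $|v_j|$ subject to $h_j\neq0$. The $j$-th term has a pole at $-y_j/v_j+\mathrm i\pi/|v_j|$. Another term $k$ has a pole there only if $|v_k|=|v_j|$ and $y_k/v_k=y_j/v_j$, which would be a tie. The pole cannot cancel, a contradiction.

If the second claim fails, analyticity gives $\mathcal X+v\subseteq\mathcal X$. Iterating this inclusion contradicts the first claim. ∎

**Lemma 2 (Rigidity).** Let $W$ be checked, and let $f_1,\dots,f_N$ be analytic on $(0,1)$. If $\sum_jh_jf_j(p_j)$ is constant on $s(\mathcal X)$ for every check $h$, then each $f_j$ is affine.

*Proof.* Among the checks with $h_j\neq0$, take one with minimal support $J$. Every check supported in $J$ is a multiple of $h$. Otherwise there would be a nonzero check supported in $J\setminus\{j\}$, and subtracting a multiple of it from $h$ would shrink $J$.

The projection of $s(\mathcal X)$ to $\mathbb R^J$ is therefore a nonempty open subset of the hyperplane $h\cdot p=h_0$. Differentiating within this hyperplane gives $f_j'(p_j)=f_k'(p_k)$ for $k\in J\setminus\{j\}$.

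The assumptions on the columns imply $|J|\ge3$, so $(p_j,p_k)$ ranges over an open subset of the plane. Thus $f'_j$ is constant on an interval, and hence everywhere. ∎

### 3.2 Syndromes

Fix a basis $\mathcal H$ of the space of parity checks. For a parameter $\gamma$, put $\mathcal X_\gamma=T\mathcal X+b$ and
$$P_{h,\gamma}(u)=P_h\bigl(T^{-1}(u-b)\bigr)=\sum_\kappa\alpha_\kappa e^{\kappa\cdot u},$$
where $\kappa=T^{-1}k$ and $\alpha_\kappa=a_ke^{-\kappa\cdot b}$. The common zero set of these functions, for $h\in\mathcal H$, is $\mathcal X_\gamma$.

**Definition 2.** Let $\phi$ be the standard normal density on $\mathbb R^N$. The *syndrome* of an output $y$ is
$$S_\gamma(y)(h,z)=\sum_\kappa\alpha_\kappa\exp\bigl(\kappa\cdot y-\tfrac12\kappa^\top\Sigma\kappa\bigr)\,\phi(y-\Sigma\kappa-z),\qquad h\in\mathcal H,\ |z|\le1.\tag{3}$$
We regard it as an element of the Hilbert space $L^2(\mathcal H\times\{|z|\le1\})$.

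**Lemma 3 (Mean of the syndrome).** Let $Y\sim\mathcal N(u,\Sigma_0)$ and $D=\Sigma_0-\Sigma$. With $\psi$ the density of $\mathcal N(0,I+\Sigma_0)$,
$$\mathbb E\,S_\gamma(Y)(h,z)=\sum_\kappa\alpha_\kappa\exp\bigl(\kappa\cdot u+\tfrac12\kappa^\top D\kappa\bigr)\,\psi(u+D\kappa-z).\tag{4}$$
In particular, the mean is zero if $\Sigma=\Sigma_0$ and $u\in\mathcal X_\gamma$.

*Proof.* Apply the identity $\mathbb E[e^{\kappa\cdot Y}f(Y)]=e^{\kappa\cdot u+\kappa^\top\Sigma_0\kappa/2}\,\mathbb Ef(Y+\Sigma_0\kappa)$ to each term. For $D=0$, the right side of (4) is $P_{h,\gamma}(u)\psi(u-z)$. ∎

We also need the following uniqueness property.

**(U)** Suppose a locally finite signed measure $\rho$ satisfies $\int e^{-C|u|}d|\rho|<\infty$ for some $C$. If $\int\psi(u-z)\rho(du)=0$ for all $|z|\le1$, then $\rho=0$.

Indeed, the hypothesis says that the Laplace transform of $\psi\rho$, an entire function, vanishes on a real open set.

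## 4 Upper Bound: Sufficiency of the Parity Checks

**Strategy.** If the syndrome has mean zero at a wrong covariance, then (4) gives a linear relation among translates of the signal law. By Lemma 1 these translates are essentially disjoint, so they cannot cancel (Proposition 1). A differentiated version of this argument gives nondegeneracy (Proposition 2), and compactness turns the two into a uniform rate (Proposition 3).

In this section $W$ is checked and $\gamma_0=(\tau_0,b_0,\Sigma_0)$ is the true parameter. For a finite measure $\nu$ on $\mathcal X$, let $\mu$ be its image on $\mathcal X_0=\mathcal X_{\gamma_0}$ under $y\mapsto T_0y+b_0$. Let $G(\gamma)=G(\gamma;\gamma_0,\nu)$ be the integral of (4) against $\mu(du)$. Then $G(\gamma_0)=0$. If $\nu$ is the law of $\ell(\theta)$, then $G(\gamma)=\mathbb E S_\gamma(Y)$.

### 4.1 Identification

**Proposition 1.** If $\nu$ has a nonzero absolutely continuous part and $G(\gamma)=0$, then $\gamma=\gamma_0$.

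*Proof.* Fix $h\in\mathcal H$. Group the terms of (4) by the value $g=D\kappa$, and set
$$q_g(u)=\sum_{\kappa:\,D\kappa=g}\alpha_\kappa e^{\kappa\cdot(u+g/2)}.$$
By (U), for every bounded Borel set $E$ and each of the finitely many values $g$,
$$\int_Eq_g\,d\mu+\sum_{g'\ne g}\int_{E+g-g'}q_{g'}\,d\mu=0.\tag{5}$$

Let $A$ consist of the points $u\in\mathcal X_0$ such that $u+g-g'\notin\mathcal X_0$ for all $g'\ne g$. By Lemma 1, $A$ has full volume. For $E\subseteq A$ only the first term of (5) remains, so $q_g=0$ holds $\mu$-almost everywhere on $A$. Thus $q_g$ vanishes on a set of positive volume, and hence on all of $\mathcal X_0$.

Since $D$ is symmetric, $D\kappa=g$ implies $\kappa\cdot Dx=g\cdot x$. Together with the definition of $q_g$, this gives
$$q_g(u+Dx)=e^{g\cdot x}q_g(u),\qquad P_{h,\gamma}(u)=\sum_gq_g(u-g/2).\tag{6}$$
Each $g$ lies in the range of $D$. If all $q_g$ vanish at $u$, it follows from (6) that $P_{h,\gamma}$ vanishes on $u+\operatorname{range}D$. This holds for every $h\in\mathcal H$, so
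$$\mathcal X_0+\operatorname{range}D\subseteq\mathcal X_\gamma.\tag{7}$$

In particular $\mathcal X_0\subseteq\mathcal X_\gamma$, and Lemma 2 applies to
$$f_j(p)=s\bigl((\tau_{0j}s^{-1}(p)+b_{0j}-b_j)/\tau_j\bigr).$$
An increasing affine bijection of $(0,1)$ is the identity, so $\tau=\tau_0$ and $b=b_0$. Now (7) and Lemma 1 give $D=0$. ∎

**Proposition 2.** If $\nu$ has a nonzero absolutely continuous part, the derivative of $G$ at $\gamma_0$ is injective.

*Proof.* Let $(\dot\tau,\dot b,\dot\Sigma)$ lie in its kernel, and put $A=-\dot\Sigma$. Abbreviate $P_{h,\gamma_0}$ to $Q_h$, and let $\dot Q_h$ be its derivative in the direction $(\dot\tau,\dot b)$. Differentiating (4) gives
$$\int\Bigl[\bigl(\dot Q_h+\tfrac12\operatorname{tr}(A\nabla^2Q_h)\bigr)f+\nabla Q_h^\top A\nabla f\Bigr]d\mu=0\tag{8}$$
for $f=\psi(\cdot-z)$ and $|z|\le1$. By analyticity in $z$, this holds for every $z\in\mathbb R^N$.

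An exponential times a translate of $\psi$ is a multiple of another translate. We may therefore take $f=Q_{h'}\psi(\cdot-z)$ in (8), for any $h'\in\mathcal H$. Since $Q_{h'}=0$ on $\mathcal X_0$, property (U) and analyticity yield
$$\nabla Q_h^\top A\nabla Q_{h'}=0\quad\text{on }\mathcal X_0 .$$
These gradients span the normal spaces of $\mathcal X_0$. Hence the function $\frac12\xi^\top A\xi$ vanishes on
$$\Lambda=\{(u,\xi):u\in\mathcal X_0,\ \xi\text{ normal to }\mathcal X_0\text{ at }u\}.$$

The conormal bundle $\Lambda$ is Lagrangian: each of its tangent spaces is its own symplectic orthogonal complement. The Hamiltonian vector field of a function vanishing on $\Lambda$ is symplectically orthogonal to these spaces, so it is tangent to $\Lambda$. Here that field is $(A\xi,0)$. Its integral curves show that $u+tA\xi\in\mathcal X_0$ for all small $t$.

Lemma 1 now gives $A\xi=0$ at the images of tie-free points, and by continuity on all of $\Lambda$. Every vector in the range of $A$ is then tangent to $\mathcal X_0$ everywhere. A nonzero constant tangent field would produce line segments through every point, so $A=0$ by Lemma 1.

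With $A=0$, equation (8) and (U) give $\dot Q_h=0$ on $\mathcal X_0$. Written out, this says that $\sum_jh_jf_j(p_j)=0$ on $s(\mathcal X)$, where
$$f_j(p)=p(1-p)\bigl(\dot\tau_js^{-1}(p)+\dot b_j\bigr)/\tau_{0j}.$$
By Lemma 2 each $f_j$ is affine. It tends to zero at both ends of $(0,1)$, so it is zero. Thus $\dot\tau=\dot b=0$. ∎

### 4.2 The minimum syndrome estimator

Let $\hat\gamma$ be a measurable minimizer over $\Gamma$ of $\|G_m(\gamma)\|$, where
$$G_m(\gamma)=\frac1m\sum_{r=1}^mS_\gamma(Y_r).\tag{9}$$
This estimator does not use $\pi_*$.

**Proposition 3.** Uniformly over $\gamma_0\in\Gamma$ and $\pi\in\mathcal P$, we have $\mathbb E\|\hat\gamma-\gamma_0\|^2\le C/m$.

*Proof.* Let $\nu_*$ be the image of $\pi_*$ under $\ell$. Let $\mathcal K$ be the set of measures $\nu\ge\nu_*$ on $\mathcal X$ of mass at most one. It is sequentially compact in the vague topology.

With $u=T_0y+b_0$, expression (4) and its derivative in $\gamma$ tend to zero as $|y|\to\infty$. The convergence is uniform in $|z|\le1$ and locally uniform in $(\gamma,\gamma_0)$. Hence $G$ and $\partial_\gamma G$ are jointly continuous in $(\gamma,\gamma_0,\nu)$. We claim that
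$$\|G(\gamma;\gamma_0,\nu)\|\ge c\|\gamma-\gamma_0\|\qquad(\gamma,\gamma_0\in\Gamma,\ \nu\in\mathcal K).\tag{10}$$

Otherwise, take a sequence along which $\|G\|/\|\gamma-\gamma_0\|\to0$. Pass to a subsequence along which $\gamma$, $\gamma_0$, $\nu$ and $(\gamma-\gamma_0)/\|\gamma-\gamma_0\|$ converge. By Proposition 1, the limits of $\gamma$ and $\gamma_0$ coincide. The limiting unit vector then lies in the kernel of the derivative, contrary to Proposition 2. This proves (10).

Because of the Gaussian factor in (3), every $\gamma$-derivative of $S_\gamma(y)$ is bounded in norm, uniformly in $y$ and in $\gamma$ in a neighborhood of $\Gamma$. Each derivative of $G_m-G$ thus has mean square $O(1/m)$. The Sobolev inequality in the variable $\gamma$ gives
$$\mathbb E\sup_\Gamma\|G_m-G\|^2\le C/m.$$
Finally, $\|G_m(\hat\gamma)\|\le\|G_m(\gamma_0)\|$ and $G(\gamma_0)=0$ imply $\|G(\hat\gamma)\|\le2\sup_\Gamma\|G_m-G\|$. Combining this with (10) finishes the proof. ∎

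The posterior law may be singular, for example when the features have low dimension. The covariance remains identifiable in that case.

**Proposition 4 (No density is needed).** Suppose that $\tau=\tau_0$, $b=b_0$, and $\nu\neq0$ is carried by tie-free points. Then $G(\gamma)=0$ implies $\Sigma=\Sigma_0$.

The proof combines (5) with a theorem of Laurent and is given in Appendix A.

## 5 Lower Bound: Necessity of the Parity Checks

**Strategy.** An unchecked column can be moved without changing the other columns, so its noise can be absorbed into the posterior.

We use the standard two-point bound. If two models give laws of $Y$ within total variation $1/(2m)$, every estimator of $\Psi$ has expected error at least $\|\Psi_0-\Psi_1\|/4$ in one of them.

**Proposition 5.** For every table, $\mathcal R_m(\gamma)\ge cm^{-1/2}$. If column $j$ occurs in no parity check, then:

(a) $b_j$ is not identifiable on $\Gamma\times\mathcal P$;

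(b) every estimator of $\Sigma_{jj}$ has maximal risk at least $c/\ln m$, even if all other entries of $\gamma$ are known. The same holds for $d_{\rm eff}(i,k)$ whenever $w_{ij}\ne w_{kj}$.

*Proof.* Fix $\gamma$ in the interior of $\Gamma$. Changing $\Sigma$ by $cm^{-1/2}$ at fixed $\pi$ gives Kullback–Leibler divergence $O(c^2)$ between the laws of the samples. For small $c$, Pinsker's inequality and the two-point method prove the first claim.

Suppose column $j$ is unchecked. The unit vector $e_j$ is orthogonal to all checks, so it lies in the span of the differences of code words. Thus $W^\top\delta=e_j$ for some $\delta$ with $\sum_i\delta_i=0$. Define
$$\Phi_t(\theta)=\theta+\bigl(s(\ell_j(\theta)+t)-p_j(\theta)\bigr)\delta,\qquad\text{so that}\qquad \ell(\Phi_t(\theta))=\ell(\theta)+te_j.$$

Let $\pi_0$ be uniform on a ball slightly larger than $K$, with density strictly greater than that of $\pi_*$. On this ball, $\Phi_t$ tends to the identity in $C^1$ as $t\to0$. So for some $t_0>0$, the image $\pi_t$ of $\pi_0$ under $\Phi_t$ belongs to $\mathcal P$ whenever $|t|\le t_0$.

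Replacing $\pi_0$ by $\pi_t$ has the same effect on the law of $Y$ as adding $\tau_jt$ to $b_j$. This proves (a).

For (b), let $\zeta=t_0^2/(2\ln(4m))$. Let $\pi'\in\mathcal P$ be the mixture of the $\pi_t$, where $t\sim\mathcal N(0,\zeta)$ is conditioned on $|t|\le t_0$. The laws of $Y$ under $(\Sigma,\pi')$ and under $(\Sigma+\tau_j^2\zeta e_je_j^\top,\pi_0)$ differ in total variation by at most $2e^{-t_0^2/(2\zeta)}=1/(2m)$. The two values of $\Sigma_{jj}$ differ by order $\zeta$, as do those of $d_{\rm eff}(i,k)$. ∎

## 6 Tightness: the Bayes and Excess Error Rates

In this section $W$ is checked and spanning.

**Strategy.** The estimator $\hat\gamma$ is accurate enough to be inserted into a deconvolution kernel (Stefanski and Carroll, 1990). The rate is then set by the smoothness of the target. The error rate of a decoder is smoothed by the noise, whereas the Bayes error has a kink at the decision boundary. The lower bound exploits the kink, as in other problems with nonsmooth functionals (Cai and Low, 2011).

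**Proposition 6.** For every decoder and every $k\geq1$,
$$\mathcal R_m(P_{\rm ECOC})=O\bigl((\ln m)^{-k}\bigr),\qquad \mathcal R_m(P_{\rm MAP})\asymp\mathcal R_m(\Delta)\asymp(\ln m)^{-1/2}.$$
The lower bound for $P_{\rm MAP}$ holds even when $\gamma$ is known.

*Proof. Upper bounds.* Choose an affine map $\vartheta$ with $\vartheta(W^\top\theta)=\theta$ on $\Theta$, and put $t^\gamma(u)=\vartheta(s(T^{-1}(u-b)))$. Let $\mu$ be the law of $T\ell(\theta)+b$. Then $P_{\rm MAP}$ and $P_{\rm ECOC}$ equal $\int g_\gamma\,d\mu$, with, respectively,
$$g_\gamma(u)=1-\max_it_i^\gamma(u),\qquad g_\gamma(u)=1-\sum_it_i^\gamma(u)\,\mathbb P\bigl(\hat\imath(u+\varepsilon)=i\bigr).$$
Both functions are bounded. The first is Lipschitz in $u$, and the second has bounded derivatives of all orders, uniformly on $\Gamma$.

In both cases $\|g_\gamma-g_{\gamma'}\|_\infty\le C\|\gamma-\gamma'\|$. This holds because $xs'(x)$ is bounded and $\mathcal N(0,\Sigma)$ is locally Lipschitz in $\Sigma$ in total variation.

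Let $\chi$ be smooth and even, equal to one on the unit ball, and supported in the ball of radius two. For $R\ge1$, let $L_{R,\Sigma}$ have Fourier transform $\chi(\omega/R)e^{\omega^\top\Sigma\omega/2}$. Bounding the $L^1$ norm by a Sobolev norm of the transform gives
$$\|L_{R,\Sigma}\|_1\le Ce^{CR^2},\qquad\|L_{R,\Sigma}-L_{R,\Sigma'}\|_1\le Ce^{CR^2}\|\Sigma-\Sigma'\|.$$

Consider the estimator
$$\frac1m\sum_{r=1}^m\bigl(g_{\hat\gamma}*L_{R,\hat\Sigma}\bigr)(Y_r).$$
Replacing $\hat\gamma$ by $\gamma$ changes it by at most $Ce^{CR^2}\|\hat\gamma-\gamma\|$. After this replacement it is an average of independent terms bounded by $Ce^{CR^2}$, with mean $\int g_\gamma*L_{R,0}\,d\mu$. By Proposition 3, its expected error is at most
$$Ce^{CR^2}m^{-1/2}+\|g_\gamma*L_{R,0}-g_\gamma\|_\infty .$$
The kernel $L_{R,0}$ has integral one, and its higher moments vanish. The last term is therefore $O(1/R)$ for $P_{\rm MAP}$ and $O(R^{-2k})$ for $P_{\rm ECOC}$. Taking $R^2=(\ln m)/(4C)$ proves all the upper bounds.

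*Lower bounds.* Fix $\gamma$. For small $\iota>0$, put
$$\theta^{t,\iota}=\Bigl((1-\iota)s(t),\ (1-\iota)s(-t),\ \tfrac{\iota}{M-2},\dots,\tfrac{\iota}{M-2}\Bigr).$$
Columns that do not separate categories 1 and 2 have outputs independent of $t$. Hence, for each $t$, as $\iota\to0$,
$$T\ell(\theta^{t,\iota})+b=u_\iota+tv+o(1),\qquad 1-\max_i\theta_i^{t,\iota}\to s(-|t|),$$
where $v=T(w_1-w_2)\ne0$ and $u_\iota$ does not depend on $t$.

Take a real even Schwartz function $f$ whose transform $\hat f$ is nonnegative, nonzero and supported in $1\le|\omega|\le2$. Since $\int f=0$, we can normalize $f$ so that its positive and negative parts $f_\pm$ are probability densities. Define $\pi_\pm\in\mathcal P$ by adding to $\pi_*$ the appropriate multiple of the law of $\theta^{t/R,\iota}$, with $t\sim f_\pm$.

In the family $\mathcal N(tv,\Sigma)$, the statistic $v^\top\Sigma^{-1}Y$ is sufficient. As $\iota\to0$, the total variation between the two output laws therefore has upper limit at most
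$$\bigl\|Rf(R\,\cdot)*\mathcal N\bigl(0,1/(v^\top\Sigma^{-1}v)\bigr)\bigr\|_1\le Ce^{-cR^2}.$$
The inequality holds because the transform of this convolution is supported in $R\le|\omega|\le2R$, and $\|g\|_1\le C(\|\hat g\|_2+\|\hat g'\|_2)$.

The difference of the two Bayes error rates tends to a fixed positive multiple of
$$\int s(-|t|/R)f(t)\,dt=-\frac1{4R}\int|t|f(t)\,dt+O(R^{-2}).$$
Since $|t|$ is proportional to $\int(1-\cos\omega t)\omega^{-2}d\omega$, the integral $\int|t|f$ is a negative multiple of $\int\hat f(\omega)\omega^{-2}d\omega>0$. The difference is thus at least $c/R$ for large $R$.

Choose $R$ to be a large multiple of $\sqrt{\ln m}$, and then choose $\iota$ small. The two-point bound gives $\mathcal R_m(P_{\rm MAP})\ge c(\ln m)^{-1/2}$. The bound for $\Delta$ follows from $\mathcal R_m(P_{\rm MAP})\le\mathcal R_m(\Delta)+\mathcal R_m(P_{\rm ECOC})$. ∎

## 7 Main Theorem and Specific Codes

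**Theorem 1 (Characterization of self-calibrating tables).** Fix a table $W$, and let Assumption 1 hold. Rates refer to the class $\Gamma\times\mathcal P$ of Section 2.2.

1. **Sufficiency.** Let $W$ be checked.
   - If $\pi$ has a nonzero absolutely continuous part, the law of $Y$ determines $(\tau,b,\Sigma)$.
   - If $\tau$ and $b$ are known, it determines $\Sigma$ whenever $\ell(\theta)$ is almost surely tie-free.
   - In either case it also determines $\pi$, provided $W$ is spanning.
   - $\mathcal R_m(\gamma)\asymp m^{-1/2}$, and the minimum syndrome estimator attains this rate.
2. **Necessity.** If $W$ is not checked, some bias is not identifiable. Some noise variance cannot be estimated faster than $1/\ln m$, even when all other entries of $\gamma$ are known.
3. **Tightness.** If $W$ is checked and spanning, the Bayes error rate and the excess error rate of any fixed decoder have minimax rate $(\ln m)^{-1/2}$. The error rate of the decoder itself can be estimated faster than any power of $1/\ln m$.

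*Proof.* Suppose that another pair $(\gamma',\pi')$, with $\pi'$ arbitrary, gives the same law of $Y$. By Lemma 3, $\mathbb ES_{\gamma'}(Y)=0$. Proposition 1 or Proposition 4 then gives $\gamma'=\gamma$. Dividing by the Gaussian characteristic function recovers the law of $\ell(\theta)$, which determines $\pi$ for a spanning table. The remaining statements are Propositions 3, 5 and 6. ∎

In particular, for a checked table, substituting $\hat\Sigma$ estimates every effective distance at the rate $m^{-1/2}$ on this class. Class-level noise, which causes the error floor found by Kumoi et al. (2026), is a special form of $\Sigma$ and is covered.

### 7.1 Specific codes

**$n$vR and Exhaustive.** For $n<M/2$, the columns of the $n$vR code sum to a constant vector, so the code is checked. Differences of columns give all vectors $e_i-e_k$, so it is spanning. The Exhaustive code contains 1vR, and each of its other columns is a sum of 1vR columns. It too is checked and spanning.

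**1vR.** A checked spanning table has $N\ge M$, so 1vR is as short as possible. Its only parity check says that the noiseless outputs sum to one. This single relation identifies all $M(M+1)/2$ entries of the covariance and all $2M$ slopes and biases.

**Hadamard and logM.** The Hadamard code has no nonzero parity check. Neither does the logM code, whose rows are the binary expansions of $0,\dots,M-1$. Part 2 applies to every column of both.

One extra classifier repairs the Hadamard code. In the Hadamard basis, the indicator of a single category has no zero coefficient. Appending it as a column gives a checked spanning table with $N=M$ and minimum distance at least $M/2$.

## 8 Non-Gaussian Noise and the Sidon Property

The residuals measured by Kumoi et al. (2026) have positive excess kurtosis. We now drop Gaussianity and consider calibrated classifiers.

**Assumption 2.** The output is $Y=\ell(\theta)+\varepsilon$, where $\theta$ has an arbitrary law $\pi$ on $\Theta$ and $\varepsilon$ is independent of $\theta$. The law of $\varepsilon$ is unknown. It is symmetric about zero, and $\mathbb Ee^{a|\varepsilon|}<\infty$ for some $a>0$.

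**Definition 3.** A table is *Sidon* if, for $\theta,\theta',\eta,\eta'\in\Theta$, the relation
$$\ell(\theta)+\ell(\theta')=\ell(\eta)+\ell(\eta')\tag{11}$$
implies $\{\theta,\theta'\}=\{\eta,\eta'\}$ as multisets.

**Theorem 2 (Symmetric noise).**

1. Under Assumption 2, the pair consisting of $\pi$ and the noise law is identifiable if and only if $W$ is Sidon.
2. For $M\ge9$, every table containing the 2vR and 3vR codes is Sidon. A table of $N\ge1000M$ independent uniform columns, with constant and repeated partitions deleted, is Sidon with probability at least $1-2^{-14M}$.
3. For the tables in part 2 (on an event of the same probability in the random case), $\pi$ and $P_{\rm MAP}$ have strongly consistent estimators under Assumption 2. Convergence of laws is weak convergence.

A Sidon table has injective $\ell$, so it is spanning and $N\ge M-1$. The length in part 2 is therefore of optimal order.

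To treat (11), put $x_i=(\theta_i,\theta'_i,\eta_i,\eta'_i)$ and define
$$F(a,b,c,d)=ab(1-c)(1-d)-cd(1-a)(1-b),\qquad f_x(S)=F\Bigl(\sum_{i\in S}x_i\Bigr).$$
Relation (11) says that $f_x(S)=0$ for the positive side $S$ of every column. The quartic terms of $F$ cancel, so $F$ is a cubic.

Call $W$ *cubic-complete* if the following holds for all $x_1,\dots,x_M\in\mathbb R^4$ with sum $(1,1,1,1)$: if $f_x$ vanishes on the columns, then it vanishes on all subsets. The next two lemmas are proved in Appendix B.

**Lemma 4.** The tables of Theorem 2(2) are cubic-complete, with the stated probability in the random case.

**Lemma 5.** Let $M\ge9$ and $\theta,\theta',\eta,\eta'\in\Theta$. If $f_x$ vanishes on all subsets, then $\{\theta,\theta'\}=\{\eta,\eta'\}$.

*Proof of Theorem 2.* (1) Let $W$ be Sidon. Suppose that two models, with posterior laws $\pi,\pi'$, signal laws $\mu,\mu'$ and noise laws $\rho,\rho'$, give the same law of $Y$. Their characteristic functions satisfy $\hat\mu\hat\rho=\hat\mu'\hat\rho'$, and so
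$$\hat\mu\,\overline{\hat\mu'}\,\hat\rho=|\hat\mu'|^2\hat\rho'.$$
Both noise transforms are real. The function $\hat\rho$ is analytic, and hence nonzero on a dense set. Thus $\hat\mu\overline{\hat\mu'}$ is real everywhere.

This means that $\ell(\theta)-\ell(\eta)$ has a symmetric law when $(\theta,\eta)\sim\pi\otimes\pi'$. We can therefore couple two pairs $(\theta,\eta)$ and $(\theta',\eta')$, each with law $\pi\otimes\pi'$, so that
$$\ell(\theta)-\ell(\eta)=\ell(\eta')-\ell(\theta')\quad\text{almost surely}.$$
This is (11). For every bounded measurable $g$, the Sidon property gives $g(\theta)+g(\theta')=g(\eta)+g(\eta')$. Taking expectations shows that $\pi=\pi'$. Then $\hat\rho=\hat\rho'$ near the origin, and everywhere by analyticity.

Conversely, take a nontrivial solution of (11). In one model, let $\pi$ be uniform on $\{\theta,\theta'\}$ and let $\varepsilon=\pm(\ell(\eta)-\ell(\eta'))/2$ with a fair sign. In the other, exchange the roles of the two pairs. The laws of $Y$ agree, but the posterior laws differ.

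(2) Combine Lemmas 4 and 5.

(3) Choose a posterior law $\pi_m$, with signal law $\mu_m$, and a symmetric law $\rho_m$ to minimize, within $1/m$, the Prokhorov distance between $\mu_m*\rho_m$ and the empirical law. Almost surely $\mu_m*\rho_m\to\mu*\rho$.

If $U\sim\mu_m$ and $\varepsilon\sim\rho_m$ are independent, then $U+\varepsilon$ and $U-\varepsilon$ have the same law. Their sum and difference show that both sequences of laws are tight.

Any limit $\mu'$ is carried by points $\ell(\eta)$, where $\eta$ is in the closed simplex and $W^\top\eta\in(0,1)^N$. Such an $\eta$ is not a vertex. The coupling in (1) used analyticity only for the true noise, so it still gives (11), with $\theta,\theta'\in\Theta$.

Cubic-completeness gives $f_x(\{i\})=0$ for all $i$, which forces $\eta_i\eta_i'>0$. Lemma 5 now applies, and $\mu'=\mu$. The posterior is a continuous function of its log-odds vector, so $\pi_m\to\pi$ weakly. The Bayes error rates converge as well. ∎

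## 9 Discussion: What the Results Do and Do Not Cover

*(i) Dependence on the input.* The noise must be independent of the posterior. The slopes in (1) allow each classifier to shrink or inflate its own log-odds, but other forms of input dependence are excluded. Unlabeled data also cannot verify that the categories are drawn from $\theta$.

*(ii) Constants.* The table is fixed in Theorem 1, and the constant in (10) comes from compactness. We do not bound its dependence on $M$. We also do not bound the cost of minimizing the norm of (9), in which a check with support $J$ contributes up to $2^{|J|}$ terms.

*(iii) Scope of the rates.* Proposition 4 and Theorem 2 give no rates. We have not tested the estimators on trained classifiers.

**Implications.** Hamming distance and self-calibration are separate design criteria. The Hadamard code has large distance but does not allow its noise to be estimated at a polynomial rate. The 1vR code has distance two and reveals the full covariance at the parametric rate. A Hadamard code with one added column has both large distance and the parametric rate.

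## 10 Conclusion

Under Gaussian log-odds noise independent of the posterior, and on the class of Section 2.2, the noise and calibration of an ECOC system can be estimated at the parametric rate without labels exactly when every column occurs in a parity check. Within this model, that settles the estimation problem raised by Kumoi et al. (2026). If the table is also spanning, the Bayes and excess error rates have minimax rate $(\ln m)^{-1/2}$. For calibrated classifiers with symmetric noise having an exponential moment, the Sidon property characterizes identifiability. Explicit dependence on $M$, rates under symmetric noise, and input-dependent covariances remain open.

## Appendix A: Proof of Proposition 4 (no density is needed)

We use the following theorem of Laurent (1984). *If $V\subseteq(\mathbb C^*)^N$ is an algebraic set and $\Xi\subseteq(\mathbb C^*)^N$ is a finitely generated subgroup, then $V\cap\Xi$ is covered by finitely many cosets of algebraic subgroups, each coset contained in $V$.*

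After an affine change of coordinates, we may assume $T=I$ and $b=0$. Let $\mathcal X^\circ$ be the set of tie-free points of $\mathcal X$, which carries $\mu$. Put $Z=D\mathbb Z^N$.

*Step 1: each set $(u+Z)\cap\mathcal X^\circ$ is finite.* Let $V$ be defined by the polynomials $\sum_ka_kx^k$ from (2), for $h\in\mathcal H$. Let $\Xi$ be generated by the coordinatewise exponentials of $u$ and of the columns of $D$.

If the set were infinite, it would contain distinct points $y,y'$ whose exponentials lie in one coset contained in $V$. Then $y+r(y'-y)\in\mathcal X$ for all integers $r$, contrary to Lemma 1.

*Step 2: removal of extreme points.* Fix $h\in\mathcal H$. Equations (5) and (6) were derived without absolute continuity. Call $g$ *active* at $u$ if $q_g(u)\ne0$. By (6), all points of $u+Z$ have the same active values.

Let $A_0$ be the set of points of $\mathcal X^\circ$ that have an active value. Let $A_{r+1}$ consist of those $u\in A_r$ such that, for every active $g$, there is an active $g'\ne g$ with $u+g-g'\in A_r$.

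We show by induction that $\mu(A_0\setminus A_r)=0$. Let $E$ be a bounded Borel set of points of $A_r$ that fail the condition for a given $g$. For $g'\neq g$, a point of $E+g-g'$ at which $q_{g'}\neq0$ lies either outside $\mathcal X^\circ$ or in $A_0\setminus A_r$. Both sets are $\mu$-null, so (5) gives $\int_Eq_g\,d\mu=0$. Since $E$ is arbitrary and $q_g\neq0$ at the failing points, these points form a null set. This completes the induction.

Every nonempty set $A_r\cap(u+Z)$ loses a point at the next step. To see this, choose a linear functional that takes distinct values at the finitely many $g$. Let $y$ maximize it on this finite set, and let $g$ maximize it among the active values. For every other active $g'$, the functional is larger at $y+g-g'$ than at $y$. Thus $y+g-g'\notin A_r$, and so $y\notin A_{r+1}$.

By Step 1, $\bigcap_rA_r$ is empty. Hence $\mu(A_0)=0$.

*Step 3: conclusion.* It follows that there is a tie-free point $u$ at which all $q_g$ vanish, for every $h\in\mathcal H$. By (6), $u+\operatorname{range}D\subseteq\mathcal X$. Lemma 1 gives $D=0$. ∎

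## Appendix B: Proofs of Lemmas 4 and 5 (Sidon tables)

### B.1 Proof of Lemma 4

As a function of the indicator vector of $S$, the function $f_x$ is a multilinear polynomial of degree at most three, with $f_x(\emptyset)=0$.

*2vR and 3vR.* Put $t_i=f_x(\{i\})$. If $f_x$ vanishes on pairs and triples, its quadratic coefficients are $-t_i-t_j$ and its cubic coefficients are $t_i+t_j+t_k$. Summing them gives
$$f_x(S)=\frac{(|S|-2)(|S|-3)}2\sum_{i\in S}t_i.$$
Since the $x_i$ sum to $(1,1,1,1)$, we have $f_x(S^c)=-f_x(S)$. Thus $f_x$ vanishes on the complements of pairs, and $\sum_{i\in S}t_i=0$ whenever $|S|=M-2$. All $t_i$ are therefore zero, and $f_x\equiv0$.

*Random tables.* A nonzero multilinear polynomial of degree at most three is nonzero on at least $1/8$ of $\{0,1\}^M$. It suffices to show that the random columns meet every nonempty set of the form $\{S:f_x(S)\ne0\}$, with $x\in\mathbb R^{4M}$. We use two published bounds.

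- Any $r$ polynomials of degree at most $d$ in $k$ variables have at most $\binom{rd+k}{k}$ zero patterns (Rónyai et al., 2001).
- Suppose a family of sets, each of probability at least $\epsilon$, induces at most $\Pi$ subsets on any $2N$ points, where $N\ge8/\epsilon$. Then $N$ independent points miss some member with probability at most $2\Pi\,2^{-\epsilon N/2}$ (Blumer et al., 1989).

For fixed $S$, the value $f_x(S)$ is a cubic in the $4M$ variables $x$. With $N=1000M$, the first bound gives
$$\Pi\le\binom{6004M}{4M}\le(1501e)^{4M}\le2^{48M}.$$
The failure probability is thus at most $2\cdot2^{48M-62.5M}\le2^{-14M}$. Adding columns preserves cubic-completeness. Constant and repeated partitions impose no further equations, so they may be deleted. ∎

### B.2 Proof of Lemma 5

The cubic part of $F$ is
$$F_3(a,b,c,d)=abcd\Bigl(\frac1a+\frac1b-\frac1c-\frac1d\Bigr).$$
Let $B$ be its symmetric trilinear form. Taking third differences of $f_x\equiv0$ gives
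$$B(x_i,x_j,x_k)=0\qquad\text{for distinct }i,j,k.\tag{12}$$

Start with $I=\{1,\dots,M\}$. Whenever deleting at most two indices lowers the dimension of $V=\operatorname{span}\{x_i:i\in I\}$, delete them. The vectors are nonzero, the initial dimension is at most four, and $M\ge9$. The process therefore stops after at most three steps, with $|I|\ge3$. The final space $V$ is still spanned after any two indices are deleted from $I$.

Fix any index $e$. For $i\in I\setminus\{e\}$, equation (12) gives $B(x_e,x_i,V)=0$. These $x_i$ span $V$, so
$$B(x_e,V,V)=0\qquad\text{for every }e.\tag{13}$$
In particular, $F_3$ vanishes on $V$.

*Case 1: $\dim V\ge2$.* The coordinates $a,b,c,d$ are linear forms on $V$. They are not all proportional, they are positive at each $x_i$ with $i\in I$, and they satisfy $1/a+1/b=1/c+1/d$.

Reciprocals of pairwise nonproportional linear forms are linearly independent, as their poles show. Each proportionality class must therefore cancel separately, and by positivity it contains one of $a,b$ and one of $c,d$. After exchanging $\eta$ and $\eta'$ if necessary, we obtain $V=\{(a,b,a,b):a,b\in\mathbb R\}$.

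On this plane $\nabla F_3=(-b^2,-a^2,b^2,a^2)$. Thus (13) gives
$$b^2(\eta_e-\theta_e)+a^2(\eta'_e-\theta'_e)=0\qquad\text{for all }a,b,e.$$
Hence $\theta=\eta$ and $\theta'=\eta'$.

*Case 2: $\dim V=1$.* The vectors $x_i$ with $i\in I$ are positive multiples of a positive vector $\beta$. For $S\subseteq I^c$, put $u=\sum_{e\in S}x_e$, whose coordinates lie in $[0,1)$.

Adding three elements of $I$ to $S$, one at a time, shows that the cubic $t\mapsto F(u+t\beta)$ has four distinct zeros. It vanishes identically, so the two quartic products in the definition of $F$ agree as polynomials in $t$. Comparing their nonpositive roots gives
$$\{u_1/\beta_1,\ u_2/\beta_2\}=\{u_3/\beta_3,\ u_4/\beta_4\}.$$

Divide every $x_e$ coordinatewise by $\beta$. All subset sums over $I^c$ then lie in the union of the planes $\{a=c,\ b=d\}$ and $\{a=d,\ b=c\}$. If one vector lay only in the first plane and another only in the second, their sum would lie in neither. So all of them lie in one plane, which we may take to be the first.

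The rescaled vectors indexed by $I$ lie in both planes. Hence $\theta/\beta_1=\eta/\beta_3$ and $\theta'/\beta_2=\eta'/\beta_4$. Since each posterior sums to one, $\theta=\eta$ and $\theta'=\eta'$. ∎
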